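# On the Long-Run Behavior of Differentially Private Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private policy gradient (DP-PG) adds Gaussian noise to each REINFORCE update. Its existing analysis tunes the step size and batch size to the number of users. We ask which policy it releases when these are held fixed and users keep arriving. The answer depends on the architecture. For log-linear policies under a margin condition, and for smooth policies with normalized parameters, the rescaled last iterate converges in total variation to the *exponential mechanism* scored by population reward. The limit is exact at every step size and batch size, and it gives a global guarantee for arbitrary rewards. With a trainable leaky-ReLU or linear layer below the readout, the clipped algorithm instead forgets its data. On every dataset, the expected number of nonzero gradients in $T$ rounds is $O(\log T)$, and the final parameters are within $O(\log T/\sqrt T)$ of pure noise in total variation.

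## 1 Introduction

Policy gradient methods are often trained on sensitive inputs, such as medical records or prompts. He and Zhou [1] formulated differential privacy for this setting, with the user as the protected unit and the final policy as the released object. Their most direct algorithm, DP-PG, takes a fresh batch of users, compares two sampled actions for each, and adds Gaussian noise to the resulting gradient.

Their utility bounds concern a random iterate or an average over iterates, with hyperparameters tuned to a known horizon. A system that keeps learning from arriving users may have neither a horizon nor a tuning schedule. Its behavior is not obvious. A softmax policy produces small gradients once it is confident, whether it is right or wrong, while the privacy noise never shrinks.

**Contribution.** We study the question: *what does the released policy converge to if DP-PG simply keeps running?*

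- For log-linear and normalized policies, its law converges to the exponential mechanism [2] with inverse temperature $\beta=2/(\eta\sigma^2)$, where $\eta$ is the step size and $\sigma$ is the noise scale (Theorem 1). Neither discretization nor minibatch noise biases the limit. For log-linear policies, the limiting value is within $\widetilde O(d/\beta)$ of any fixed greedy linear policy, with no assumption on the reward (Corollary 2).
- For a broad class of networks, the final iterate becomes independent of the data (Theorem 2), and its expected value tends to that of uniformly random actions (Corollary 4).

These two outcomes can occur for two parameterizations of the same set of policies.

**Related work.** The global guarantees for DP-PG in [1] require either a tabular log-barrier or a uniformly non-degenerate Fisher matrix, the latter with an additive approximation error. Later work gives regret bounds for other private algorithms [3, 4], including near-optimal bounds under realizability [3]. Without privacy, Lin et al. [5] prove global convergence of log-linear policy gradient at any constant step size, for a single context and under ordering conditions linking features to rewards. They also give counterexamples when those conditions fail.

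The connection between Langevin diffusion and the exponential mechanism is well known [6, 7]. With a confining potential, however, fixed-step Langevin algorithms are generally biased [8]. Here nothing confines the iterates, and their escape to infinity removes the bias. To our knowledge, neither limit theorem below was known. Appendix A gives further background.

## 2 Preliminaries

**Policy optimization.** We use the bandit formulation of [1]. A user supplies a context $x\sim\rho$, the policy $\pi_\theta$ selects one of $K\ge2$ actions, and a measurable reward $r(x,y)\in[0,1]$ is observed. The objective is
$$J(\theta)=\mathbb E_{x\sim\rho,\;y\sim\pi_\theta(\cdot|x)}[r(x,y)],\qquad\theta\in\mathbb R^d.$$

**Private policy gradient.** Fix $\theta_0$, a batch size $m$, and $\eta,\sigma,G>0$. In round $t$, DP-PG takes fresh contexts $x_1,\dots,x_m$, draws independent actions $y_i,y_i'\sim\pi_{\theta_t}(\cdot|x_i)$, and sets
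$$g_t=\frac1m\sum_{i=1}^m\operatorname{clip}_G\Big[\big(r(x_i,y_i)-r(x_i,y_i')\big)\nabla\log\pi_{\theta_t}(y_i|x_i)\Big],$$
$$\theta_{t+1}=\theta_t+\eta(g_t+\sigma Z_t).$$
The $Z_t$ are independent standard Gaussian vectors, and $\operatorname{clip}_G$ is projection onto the ball of radius $G$. If $|\nabla\log\pi_\theta|\le G$, clipping does nothing and this is the algorithm of [1]. Otherwise clipping supplies the sensitivity bound needed for privacy.

For $\epsilon,\delta\in(0,1)$, the choice $\sigma^2=8G^2\log(1.25/\delta)/(m\epsilon)^2$ gives $(\epsilon,\delta)$-DP at every horizon, by the Gaussian mechanism and parallel composition [1, Sections 4–5]. We write
$$\beta:=\frac{2}{\eta\sigma^2},\qquad\text{which for this choice equals }\ \frac{m^2\epsilon^2}{4\eta G^2\log(1.25/\delta)}.$$

**Notation.** The Euclidean norm is $|\cdot|$, and $\mathrm{TV}$ is the total variation distance between laws. For a subspace $E$, let $\Pi_E$ be its orthogonal projection and put $D_E(\theta)=(1+|\Pi_E\theta|^2)^{1/2}$. Constants $c,C>0$ may change between lines and never depend on time.

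## 3 Convergence to the Exponential Mechanism

We first give a general result for policies whose gradients fade at infinity, and then apply it to two classes.

### 3.1 A Master Theorem

**Assumption 1 (Fading gradients).** There are a constant $C_0$ and subspaces $S_1,\dots,S_L$, each of dimension at least three, such that the following hold with $D_i=D_{S_i}$ and $D=\min_iD_i$.

(a) $J$ has bounded derivatives of every order, and $\mathbb E[g_t\mid\theta_t=\theta]=\nabla J(\theta)$.

(b) $\mathbb E[\,|g_t|\mid\theta_t=\theta]\le C_0/D(\theta)$.

(c) $\nabla J=\sum_iF_i$, where $F_i(\theta)\in S_i$ and $|F_i(\theta)|+|\langle\theta,F_i(\theta)\rangle|\le C_0/D_i(\theta)$.

Part (c) implies that $J_\infty(z):=\lim_{s\to\infty}J(sz)$ exists whenever every $\Pi_{S_i}z$ is nonzero. The exponential mechanism with score $J_\infty$ and Gaussian base measure is
$$\nu_\beta(dz)\ \propto\ \exp\big(\beta J_\infty(z)-|z|^2/2\big)\,dz .$$
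Since $J_\infty$ is scale invariant, the direction $z/|z|$ has density proportional to $e^{\beta J_\infty}$ on the sphere.

**Theorem 1 (Limit law).** *Under Assumption 1, for every $\eta,\sigma,m$ and $\theta_0$ there is a constant $C$ such that for all $T\ge1$,*
$$\mathrm{TV}\left(\frac{\theta_T}{\eta\sigma\sqrt T},\ \nu_\beta\right)\le C\,T^{-e^{-\beta}/48}.$$

**Corollary 1 (Value of the last iterate).** *In the same setting, $\mathbb EJ(\theta_T)\to\mathbb E_{\nu_\beta}J_\infty$ at the same rate. Almost surely,*
$$\liminf_{t}J(\theta_t)\le\operatorname{ess\,inf}J_\infty\qquad\text{and}\qquad\limsup_tJ(\theta_t)\ge\operatorname{ess\,sup}J_\infty .$$

**Remark 1.** The step size need not be small, and the batch may contain a single user. All hyperparameters affect the limit through $\beta$ alone. Although the law converges, a single run returns infinitely often to nearly worst and nearly best values.

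### 3.2 Applications

**Log-linear policies.** Let $\pi_\theta(y|x)\propto\exp\langle\theta,\phi_{x,y}\rangle$ with $|\phi_{x,y}|\le G/2$, and write $\Delta_{yy'}=\phi_{x,y}-\phi_{x,y'}$.

**Assumption 2 (Margin).** For each pair $y\ne y'$, the vector $\Delta_{yy'}$ lies almost surely in a subspace $S_{yy'}$ of dimension at least three. For some $\kappa$, every unit $u\in S_{yy'}$ and every $s>0$ satisfy $\rho(|\langle u,\Delta_{yy'}\rangle|\le s)\le\kappa s$.

For example, this holds for a single linear layer with logits $\langle\theta_y,(x,1)\rangle$, whenever $x$ is bounded and has a bounded density in dimension at least two.

**Corollary 2 (Log-linear policies).** *Under Assumption 2, Theorem 1 applies, and $J_\infty(z)$ is the value of the greedy policy $x\mapsto\arg\max_y\langle z,\phi_{x,y}\rangle$. For every unit $u$ with $\tau:=\min_{y\ne y'}|\Pi_{S_{yy'}}u|>0$,*
$$\lim_{T\to\infty}\mathbb EJ(\theta_T)\ \ge\ J_\infty(u)-\frac{1+d\log(3+3\beta K^2\kappa G/\tau)}{\beta}.$$

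**Remark 2.** In terms of privacy parameters, the gap is $\widetilde O\big(d\eta G^2\log(1/\delta)/(m\epsilon)^2\big)$. It contains no approximation error, Fisher eigenvalue or coverage coefficient. For a linear layer with intercepts, the Gumbel-max identity writes each softmax policy as a mixture of greedy policies with perturbed intercepts. Hence $\sup_uJ_\infty(u)=\sup_\theta J(\theta)$, and the guarantee is global over that class.

The guarantee fails without the privacy noise.

**Example 1.** Take two actions with $\phi_{x,\pm}=\pm x/2$. Let $x\in\mathbb R^3$ be uniform on the union of the balls of radius $0.1$ around $e_1$ and $3e_1$. Action $+$ earns $0.1$ on the first ball, action $-$ earns $1$ on the second, and all other rewards are zero. Assumption 2 holds, and $J_\infty(-e_1)=0.5$. Yet for $\sigma=0$, $m=1$ and any $\eta$, there is a $\theta_0$ for which $\sup_tJ(\theta_t)\le0.06$ with probability at least $0.99$.

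**Normalized policies.** Let $\widetilde\pi_u$ be a class indexed by the closed unit ball of $\mathbb R^d$, $d\ge3$, with value $\widetilde J(u)$. Assume that derivatives of $\log\widetilde\pi_u(y|x)$ in $u$ of every positive order are uniformly bounded, the gradient by $G$. This allows smooth networks of any depth on bounded inputs.

**Corollary 3 (Normalized policies).** *Run DP-PG on $\pi_\theta=\widetilde\pi_{\theta/\sqrt{1+|\theta|^2}}$. For every $\rho$ and $r$, the direction $\theta_T/|\theta_T|$ converges in total variation to the law on the sphere with density proportional to $e^{\beta\widetilde J}$.*

## 4 Forgetting with a Hidden Layer

We now turn to networks whose parameters are not normalized. Only the top of the network matters.

**Assumption 3 (Hidden layer).** The policy is a softmax of logits
$$f_\theta(x,y)=\big\langle v_y,\ \psi(a_\theta(x)+b)\big\rangle+c_\theta(x,y).$$
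The readout vectors $v_y\in\mathbb R^k$ and the bias $b\in\mathbb R^k$ are disjoint blocks of $\theta$, with $k\ge5$. The functions $a_\theta,c_\theta$ are measurable and do not depend on $b$. The activation acts coordinatewise, and for some $\kappa_0>0$ it satisfies $\psi(s)-\psi(s')\ge\kappa_0(s-s')$ whenever $s>s'$.

This covers an arbitrary backbone followed by a leaky-ReLU layer and a linear readout. With $\psi$ the identity, it also covers any network whose readout follows a layer normalization with trainable bias.

**Theorem 2 (Forgetting).** *Under Assumption 3, for every fixed sequence of contexts, every reward, every $\theta_0$ and every $T\ge2$,*
$$\mathbb E\,\#\{t<T:g_t\ne0\}\le C\log T,\qquad\mathrm{TV}\big(\theta_T,\ \mathcal N(\theta_0,\eta^2\sigma^2T\,I)\big)\le\frac{C\log T}{\sqrt T}.$$
*The constant depends only on $m,K,k,\kappa_0,\eta,\sigma,G$. In particular, it does not depend on the backbone or on $d$.*

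**Corollary 4 (Chance-level value).** *Suppose also that $c_\theta(x,y)=c_y$ is a trainable output bias or zero, and that $a_\theta$ does not depend on $(v_y,c_y)_y$. Then $\mathbb EJ(\theta_T)$ is within $O(\log T/\sqrt T)$ of the value of the uniform policy.*

**Remark 3.** A two-layer linear network of width $k\ge\max(K,5)$ represents the same policies as one linear layer. For large $\beta$ and contexts as in Section 3.2, DP-PG ends nearly optimal with one layer and at chance level with two.

The intuition is a count. Noise makes the weights grow like $\sqrt t$, and a gradient is nonzero only if two sampled actions differ. Linear logits make this happen with probability about $t^{-1/2}$, so about $\sqrt T$ bounded updates compete with noise of size $\sqrt T$. A second layer lowers the probability to about $1/t$, and clipping prevents the rarer updates from being larger.

**Remark 4.** The proof uses only that $g_t$ is bounded and vanishes when each user's sampled actions coincide. It therefore applies to clipped group-relative estimators with any group size and no regularizer, and to reused prompts. Corollary 3 shows that normalizing the parameters prevents forgetting for smooth networks.

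## 5 Conclusion

With fixed hyperparameters, privacy noise determines the policy that DP-PG eventually releases. For log-linear and normalized classes, the algorithm is an asymptotically exact sampler for the exponential mechanism. With an unnormalized hidden layer, the noise eventually erases what was learned. Natural next steps are the sharp convergence exponent and the time at which forgetting begins.

## References

[1] Y. He and X. Zhou. On the sample complexity of differentially private policy optimization. NeurIPS, 2025. arXiv:2510.21060.

[2] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[3] I. Attias, O. Levy, A. Ryabchenko, Y. Mansour and U. Stemmer. Vanilla policy optimization is both optimal and differentially private for stochastic contextual bandits. arXiv:2609.33888.

[4] Y. He and X. Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049.

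[5] M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: the case of multi-armed bandits. arXiv:2505.03155.

[6] Y.-X. Wang, S. Fienberg and A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.

[7] A. Ganesh, A. Thakurta and J. Upadhyay. Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization. arXiv:2204.01585.

[8] S. Vollmer, K. Zygalakis and Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. JMLR, 2016.

[9] M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. COLT, 2017.

[10] Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. COLT, 2017.

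[11] S. Arora, Z. Li and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.

[12] Can stationary distributions of scale-invariant neural networks be described by the thermodynamics of an ideal gas? arXiv:2511.07308.

[13] X. Chen, Z. S. Wu and M. Hong. Understanding gradient clipping in private SGD: a geometric perspective. NeurIPS, 2020.

[14] N. Papernot, A. Thakurta, S. Song, S. Chien and Ú. Erlingsson. Tempered sigmoid activations for deep learning with differential privacy. AAAI, 2021.

[15] J. Zhao, A. Januszewicz and T. Jung. Reward-driven learning under prompt-level differential privacy. arXiv:2610.07212.

[16] M. Menshikov, S. Popov and A. Wade. *Non-homogeneous Random Walks.* Cambridge University Press, 2016.

[17] L. Miclo. Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre. Ann. Inst. H. Poincaré Probab. Statist., 1992.

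[18] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys., 1987.

## Appendix A. Additional Related Work

**Langevin dynamics.** Global guarantees for noisy gradient methods typically use small steps together with dissipativity [9] or a compact domain [10]. The latter paper treats the zero-one loss of linear classifiers. For scale-invariant networks, norm growth is known to reduce the effective step size [11], and diffusion models give Gibbs laws on the sphere [12]. Corollary 3 is closest to these observations.

**Private training.** Clipping can bias gradients [13], and growing activations have been observed under private training [14]. Clipped, noisy reward-driven training with prompt-level privacy is studied in [15].

**Techniques.** Our Lyapunov arguments follow Lamperti's method for walks with vanishing drift [16]. The entropy calculation comes from simulated annealing [17]. Likelihood-ratio comparisons between a chain and a diffusion are standard [9]. We apply them to the endpoints of growing blocks, which makes the errors summable at a fixed step size.

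## Appendix B. An Escape Lemma

Throughout the proofs, put $W_t=\theta_t/(\eta\sigma)$, $\xi_t=g_t/\sigma$ and $M=G/\sigma$. Then
$$W_{t+1}=W_t+\xi_t+Z_t,\qquad|\xi_t|\le M.$$
The letter $Z$ denotes an independent standard Gaussian vector.

For $0<\alpha<\dim E-2$, direct differentiation shows that $V_E=D_E^{-\alpha}$ satisfies
$$\nabla V_E=-\alpha D_E^{-\alpha-2}\Pi_Ew,\qquad\operatorname{tr}\nabla^2V_E\le-\alpha(\dim E-2-\alpha)D_E^{-\alpha-2},\qquad|\nabla^jV_E|\le CD_E^{-\alpha-j}\tag{1}$$
for $j\le3$. Since $D_E\ge1$ is 1-Lipschitz, $D_E(w+z)^{-1}\le(1+|\Pi_Ez|)D_E(w)^{-1}$. Thus a second-order expansion of $V_E$ under a bounded-plus-Gaussian increment has expected remainder $O(D_E(w)^{-\alpha-3})$.

**Lemma 1 (Escape).** *Let $D=\min_{i\le L}D_{S_i}$ for nonzero subspaces $S_i$, and let $cD^{-\alpha}\le V\le CD^{-\alpha}$. Let $(X_t)$ be adapted to $(\mathcal F_t)$, and fix $\ell\ge1$. Suppose that $X_{t+\ell}$ is always within $\ell M$ of $X_t+\Sigma_t$, where $\Sigma_t\sim\mathcal N(0,\ell I)$ is independent of $\mathcal F_t$. Suppose also that*
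$$\mathbb E[V(X_{t+\ell})\mid\mathcal F_t]\le V(X_t)-cD(X_t)^{-\alpha-2}\quad\text{whenever }D(X_t)\ge R_0 .$$
*Then, uniformly in $X_0$, for all $n,R\ge1$,*
$$\mathbb P\Big(\inf_{t\ge n}D(X_t)\le R\Big)\le C(R/\sqrt n)^\alpha.$$

*Proof.* Choose $v_0>0$ so that $V<v_0$ implies $D\ge R_0$, and set $\bar V_t=\min(V(X_t),v_0)$. We claim that
$$\mathbb E[\bar V_{t+\ell}\mid\mathcal F_t]\le\bar V_t-c\bar V_t^{1+2/\alpha}.\tag{2}$$
If $V(X_t)<v_0$, this follows from the hypothesis. Otherwise it suffices to show that $V(X_{t+\ell})\le v_0/2$ with probability bounded below.

Choose $R_1$ so that $D\ge R_1$ implies $V\le v_0/2$, and let $R_2=R_1+\ell M+1$. Fix $e\in S:=\sum_iS_i$ with $|\Pi_{S_i}e|>2R_2$ for all $i$. For each $i$, at most one $j\in\{0,\dots,L\}$ has $|\Pi_{S_i}(X_t+je)|\le R_2$. Some $j$ therefore has this property for no $i$. With probability bounded below, $|\Pi_S\Sigma_t-je|\le1$, and then $D(X_{t+\ell})\ge R_1$. This proves (2).

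By Jensen's inequality, $a_t=\mathbb E\bar V_t$ satisfies $a_{t+\ell}\le a_t-ca_t^{1+2/\alpha}$. Convexity gives $a_{t+\ell}^{-2/\alpha}\ge a_t^{-2/\alpha}+2c/\alpha$, so $a_t\le Ct^{-\alpha/2}$. Finally, $D(X_t)\le R$ implies $\bar V_t\ge cR^{-\alpha}$. Apply the maximal inequality for nonnegative supermartingales along each residue class modulo $\ell$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 1

Constants here may depend on the problem, the hyperparameters and $\theta_0$. Let $U(w)=\beta J(\eta\sigma w)\in[0,\beta]$. By the definition of $\beta$,
$$\mu(w):=\mathbb E[\xi_t\mid W_t=w]=\tfrac12\nabla U(w).$$
Assumption 1 gives $\mathbb E[\,|\xi_t|\mid W_t=w]\le C/D(w)$. It also gives $\mu=\sum_i\mu_i$, with $\mu_i\in S_i$ and $|\mu_i|+|\langle w,\mu_i\rangle|\le C/D_i$.

Along a ray, $|\frac d{ds}J(sz)|\le Cs^{-2}/\min_i|\Pi_{S_i}z|$. Since $\mathbb E|\Pi_{S_i}Z|^{-1}<\infty$, for every $s>0$ we have
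$$\mathbb E|J(sZ)-J_\infty(Z)|\le C/s,\qquad\mathbb E[1/D(sZ)]\le C/s.\tag{3}$$

We compare $W$ with the diffusion $dY_t=\mu(Y_t)\,dt+dB_t$, where $B$ is Brownian motion. The next three lemmas show that $W$ escapes, that it then stays close in law to $Y$, and that $Y$ has the claimed limit.

**Lemma 2.** $\ \mathbb P(\exists t\ge n:\ D(W_t)<t^{5/12})\le Cn^{-1/24}$.

*Proof.* Take $\alpha=1/2$, and let $\mathcal E$ be the finite family of sums of nonempty collections of the $S_i$. Every $E\in\mathcal E$ has $D_E\ge D$. By (1) and $\mathbb E[|\xi_t|^2\mid W_t=w]\le C/D$, the expected one-step change of $V_E$ is
$$\tfrac12\operatorname{tr}\nabla^2V_E-\tfrac12D_E^{-5/2}\sum_i\langle\Pi_Ew,\mu_i\rangle+O(D_E^{-5/2}/D).$$
If $S_i\subseteq E$, the inner product equals $\langle w,\mu_i\rangle=O(1/D)$. Otherwise it is $O(D_E/D_i)$. For large $D$, the change is therefore at most
$$-\tfrac1{16}D_E^{-5/2}+C_1\sum_{i:\,S_i\not\subseteq E}D_E^{-3/2}D_i^{-1}.$$

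For any $\varepsilon\in(0,1)$,
$$D_E^{-3/2}D_i^{-1}\le\varepsilon D^{-5/2}+C_\varepsilon D_{E+S_i}^{-5/2}.\tag{4}$$
The first term suffices if $D_E/D_i\notin[\varepsilon,1/\varepsilon]$. Otherwise the second suffices, because equivalence of norms on $E+S_i$ gives $D_{E+S_i}\le C(D_E+D_i)$.

Set $V=\sum_{E}\omega_EV_E$, choosing the weights in order of increasing dimension. Take $\omega_E\ge1$ so large that $\omega_E/32$ exceeds the total coefficient of $D_E^{-5/2}$ produced through (4) by smaller spaces. Then apply (4) to the terms belonging to $E$, with $\varepsilon$ so small that $\omega_EC_1L\varepsilon\le1/(64|\mathcal E|)$. This is well defined because $E+S_i$ is strictly larger than $E$.

For large $D$, the expected change of $V$ is at most
$$-\tfrac1{32}\sum_ED_E^{-5/2}+\tfrac1{64}D^{-5/2}\le-\tfrac1{64}D^{-5/2}.$$
Also $V$ is comparable to $D^{-1/2}$. Lemma 1 with $\ell=1$ bounds the required probability by $C\sum_{j\ge0}(2^{j+1}n)^{5/24}(2^jn)^{-1/4}\le Cn^{-1/24}$. ∎

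Let $P_\ell(w)$ and $Q_\ell(w)$ be the laws of the chain and the diffusion after time $\ell$, started at $w$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2/2\le\mathrm{TV}\le H$.

**Lemma 3 (Block comparison).** *If $1\le\ell\le R:=D(w)$, then $H^2(P_\ell(w),Q_\ell(w))\le C\log^2(2\ell)/R^2$.*

*Proof.* We may assume that $R$ is large.

*Localization.* Set the update $\xi$ and the drift $\mu$ to zero outside the ball of radius $R/2$ around $w$. The modified processes satisfy
$$|\mu(a)|\le\mathbb E[\,|\xi|\mid W=a]\le h:=C/R$$
at every $a$. Their accumulated drift is at most $\ell h\le C$, and their martingale parts have sub-Gaussian increments. Each therefore leaves the ball by time $\ell$ with probability at most $Ce^{-cR}$. It suffices to compare the modified processes.

*Likelihood ratios.* Start $B$ at $w$. Let $\mathbb E_\xi$ average over the update distribution at $B_j$, and put
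$$\zeta_j=\mathbb E_\xi\big[e^{\langle\xi,B_{j+1}-B_j\rangle-|\xi|^2/2}-1\big].$$
Relative to $B$, the chain has likelihood ratio $\Lambda_\ell=\prod_{j<\ell}(1+\zeta_j)$. By Girsanov's theorem, the diffusion has likelihood ratio $\Lambda'_\ell$, where $\Lambda'_0=1$ and $d\Lambda'_s=\Lambda'_s\langle\mu(B_s),dB_s\rangle$.

The $\zeta_j$ are martingale differences. By Minkowski's inequality, their conditional $L^2$ norms are at most $\mathbb E_\xi(e^{|\xi|^2}-1)^{1/2}\le Ch$. Hence $\|\Lambda_j-1\|_2^2\le C\ell h^2$ for $j\le\ell$, and likewise for $\Lambda'$. Orthogonality of martingale increments now gives
$$\Big\|\Lambda_\ell-1-\sum_j\zeta_j\Big\|_2+\Big\|\Lambda'_\ell-1-\int_0^\ell\langle\mu(B_s),dB_s\rangle\Big\|_2\le C\ell h^2\le Ch.\tag{5}$$

*First-order terms.* Take a bounded $\Phi$ with $\mathbb E\Phi(B_\ell)^2=1$. Define
$$\Phi_s(a)=\mathbb E[\Phi(B_\ell)\mid B_s=a],\qquad N_s(a)^2=\mathbb E[\Phi(B_\ell)^2\mid B_s=a],$$
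so that $\mathbb EN_s(B_s)^2=1$. Differentiating the Gaussian kernel and applying Cauchy–Schwarz gives
$$|\nabla^i\Phi_s(a+z)|\le C(\ell-s)^{-i/2}N_s(a)\qquad(i\le3,\ |z|\le M\sqrt{\ell-s}).\tag{6}$$
Put $\Gamma(s)=\mathbb E\langle\mu(B_s),\nabla\Phi_s(B_s)\rangle$. Itô's formula and isometry give
$$\mathbb E\Big[\Phi(B_\ell)\int_0^\ell\langle\mu(B_s),dB_s\rangle\Big]=\int_0^\ell\Gamma(s)\,ds.$$
A Gaussian shift, followed by (6) and $\mathbb E_\xi|\xi|^2\le Mh$, gives
$$\mathbb E[\Phi(B_\ell)\zeta_j]=\mathbb E\,\mathbb E_\xi[\Phi_j(B_j+\xi)-\Phi_j(B_j)]=\Gamma(j)+O\big(h/(\ell-j)\big).$$

We have $\partial_s\Phi_s=-\frac12\operatorname{tr}\nabla^2\Phi_s$. Also, the time derivative of the log-density of $B_s$ has $L^2$ norm $C/s$. Thus (6) yields
$$|\Gamma(s)|\le\frac{Ch}{\sqrt{\ell-s}},\qquad|\Gamma'(s)|\le\frac{Ch}{s\sqrt{\ell-s}}+\frac{Ch}{(\ell-s)^{3/2}}.$$
No derivative of $\mu$ is needed. Use the first bound on the first and last unit intervals, and the second bound elsewhere. This gives $|\sum_{j<\ell}\Gamma(j)-\int_0^\ell\Gamma|\le Ch\log(2\ell)$.

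*Endpoint laws.* Their densities relative to the law of $B_\ell$ are $p=\mathbb E[\Lambda_\ell\mid B_\ell]$ and $p'=\mathbb E[\Lambda'_\ell\mid B_\ell]$. Combining the last step with (5) and taking the supremum over $\Phi$ gives $\|p-p'\|_2\le Ch\log(2\ell)$.

The Burkholder–Davis–Gundy inequality gives $\mathbb E(\Lambda'_\ell-1)^4\le C(\ell h^2)^2\le Ch^2$, so $\mathbb P(p'<1/2)\le Ch^2$. Splitting on this event,
$$H^2\le2\|p-p'\|_2^2+\|p-p'\|_2\,\mathbb P(p'<1/2)^{1/2}\le Ch^2\log^2(2\ell).\qquad∎$$

**Lemma 4.** *Start the diffusion at time $n\ge2$ from $Y_n=W_n$. For $T\ge n$,*
$$\mathrm{TV}(Y_T/\sqrt T,\nu_\beta)\le C(n/T)^{e^{-\beta}/4}\sqrt{\log n}+Cn^{-1/4}.$$

*Proof.* For a Brownian motion $\widetilde B$, the process $\widetilde Y_s=e^{-s/2}Y_{e^s}$ solves
$$d\widetilde Y_s=\tfrac12\nabla\log q_s(\widetilde Y_s)\,ds+d\widetilde B_s,\qquad q_s(z)\propto e^{U(e^{s/2}z)-|z|^2/2}.$$
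Let $p_s$ be its density. Put $\mathcal K_s=\mathrm{KL}(p_s\|q_s)$ and $\mathcal I_s=\int p_s|\nabla\log(p_s/q_s)|^2$. The initial law is a Gaussian convolution with sub-Gaussian tails, and the drift has bounded derivatives on bounded time intervals. We may therefore integrate the Fokker–Planck equation by parts to obtain
$$\mathcal K_s'=-\tfrac12\mathcal I_s-\mathbb E_{p_s}A_s+\mathbb E_{q_s}A_s,\qquad A_s(z):=\partial_sU(e^{s/2}z).$$
Here $A_s(z)=\langle w,\mu(w)\rangle$ at $w=e^{s/2}z$, so $|A_s(z)|\le C/D(e^{s/2}z)\le C$. Since $q_s$ is at most $e^\beta$ times the Gaussian density, (3) gives $\mathbb E_{q_s}|A_s|\le Ce^{-s/2}$.

The Gaussian log-Sobolev inequality and the perturbation principle [18] state that $\mathrm{KL}\le\frac12e^\beta\mathcal I$ when the reference measure is a standard Gaussian reweighted by a factor in $[1,e^\beta]$. Thus $\frac12\mathcal I_s\ge2\lambda\mathcal K_s$, where $\lambda=e^{-\beta}/2$. By the variational formula for relative entropy and boundedness of $A_s$,
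$$\mathbb E_{p_s}|A_s|\le\lambda\mathcal K_s+\lambda\log\mathbb E_{q_s}e^{|A_s|/\lambda}\le\lambda\mathcal K_s+Ce^{-s/2}.$$
Consequently $\mathcal K_s'\le-\lambda\mathcal K_s+Ce^{-s/2}$.

The density of $W_n/\sqrt n$ is at most $(n/2\pi)^{d/2}$, because the last step adds independent Gaussian noise. Boundedness of $\xi_t$ and $\langle w,\mu(w)\rangle$ gives $\mathbb E|W_n|^2\le Cn$. Hence $\mathcal K_{\log n}\le C\log n$, and integration yields
$$\mathcal K_{\log T}\le C(n/T)^\lambda\log n+Cn^{-1/2}.$$
Conclude with Pinsker's inequality and the bound $\mathrm{TV}(q_{\log T},\nu_\beta)\le CT^{-1/2}$, which follows from (3). ∎

*Proof of Theorem 1.* Assume that $T$ is large, and put $n=\lceil\sqrt T\rceil$. Divide $[n,T]$ into blocks with starting times $t_i$ and integer lengths in $[t_i^{1/3},4t_i^{1/3}]$. For instance, use lengths $\lceil t_i^{1/3}\rceil$ and merge any final incomplete block with its predecessor.

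Observe $W$ and $Y$ only at block endpoints, with $Y_n=W_n$. Stop each sequence at the first $t_i$ where $D<t_i^{5/12}$. At any state that is not stopped, Lemma 3 bounds the squared Hellinger distance between the next transitions by $\varepsilon_i=Ct_i^{-5/6}\log^2t_i$.

Backward induction shows that the affinity $1-H^2/2$ of the two stopped sequences is at least $\prod_i(1-\varepsilon_i/2)$. Their total variation distance is therefore at most
$$\Big(\sum_i\varepsilon_i\Big)^{1/2}\le C\Big(\sum_{t\ge n}t^{-7/6}\log^2t\Big)^{1/2}\le Cn^{-1/12}\log n.$$
By Lemma 2, the chain is stopped with probability at most $Cn^{-1/24}$. Hence $\mathrm{TV}(W_T,Y_T)\le CT^{-1/48}$. Lemma 4 adds at most $CT^{-e^{-\beta}/8}\sqrt{\log T}$, which proves the theorem. ∎

### C.2 Proofs of the Corollaries

*Proof of Corollary 1.* Convergence of the mean follows from Theorem 1, (3) and $\nu_\beta\le e^\beta\mathcal N(0,I)$.

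Fix $a<\operatorname{ess\,sup}J_\infty$. From every starting point, Theorem 1 and Fatou's lemma give
$$\liminf_T\mathbb P(J(\theta_T)>a)\ge\nu_\beta(J_\infty>a)>0.$$
By the Markov property, the event that $J(\theta_t)>a$ infinitely often has at least this conditional probability given any finite history. Lévy's zero-one law makes its probability one. The argument for the lower limit is the same. ∎

*Proof of Corollary 2.* Since $|\nabla\log\pi_\theta|\le G$, the estimator is unclipped and unbiased. Bounded features give bounded derivatives, so Assumption 1(a) holds. The covariance formula for the gradient gives
$$\nabla J=\sum_{\{y,y'\}}F_{yy'},\qquad F_{yy'}=\mathbb E\big[\pi_\theta(y|x)\pi_\theta(y'|x)\,(r(x,y)-r(x,y'))\,\Delta_{yy'}\big]\in S_{yy'}.$$
With $s=|\langle\theta,\Delta_{yy'}\rangle|$, the product of the two probabilities is at most $e^{-s}$. By Assumption 2,
$$\mathbb E[(1+s)e^{-s}]\le2\,\mathbb Ee^{-s/2}\le2\min\{1,\ 2\kappa/|\Pi_{S_{yy'}}\theta|\}.$$
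This proves (c). It also proves (b), because a user contributes nothing unless the two sampled actions differ. When all projections of $z$ are nonzero, ties have probability zero, so $J_\infty(z)$ is the greedy value.

If $|u'-u|\le\varepsilon$, the two greedy actions can differ only when some $|\langle u,\Delta_{yy'}\rangle|\le G\varepsilon$. Thus $J_\infty(u')\ge J_\infty(u)-K^2\kappa G\varepsilon/\tau$. For $\varepsilon\le1$, the standard covering bound shows that such $u'$ make up at least a fraction $(\varepsilon/3)^d$ of the sphere. Therefore
$$\beta\,\mathbb E_{\nu_\beta}J_\infty=\log\mathbb Ee^{\beta J_\infty(Z)}+\mathrm{KL}(\nu_\beta\|\mathcal N(0,I))\ge\beta J_\infty(u)-\frac{\beta K^2\kappa G\varepsilon}\tau-d\log\frac3\varepsilon.$$
Take $\varepsilon=(1+\beta K^2\kappa G/\tau)^{-1}$. ∎

*Proof of Corollary 3.* Take $L=1$ and $S_1=\mathbb R^d$. The map $\theta\mapsto\theta/D(\theta)$ has bounded derivatives of every order. Its Jacobian has norm at most $1/D(\theta)$ and sends $\theta$ to $\theta/D(\theta)^3$. The chain rule gives Assumption 1, with $J_\infty(z)=\widetilde J(z/|z|)$. ∎

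### C.3 Verification of Example 1

Start at $\theta_0=Re_1$. Updates from the first ball are nonnegative multiples of $x$. Until the second ball produces a nonzero update, $\theta$ therefore stays in the cone generated by the first ball, and its first coordinate never decreases. In this cone, $0\le\langle\theta,x\rangle\le1.1|\theta|$ on the first ball and $\langle\theta,x\rangle\ge2.8|\theta|$ on the second.

In each round, a nonzero update from the second ball has probability at most $e^{-2.8|\theta|}$. A first-ball update with $(y,y')=(-,+)$ has probability at least $e^{-1.1|\theta|}/8$, and raises the first coordinate by at least $0.045\eta$. The second ball thus ever contributes with probability at most
$$\sum_{j\ge0}8e^{-1.7(R+0.045\eta j)}.$$
If it never does, $J(\theta_t)\le0.05+e^{-2.8R}$ for all $t$. Take $R$ large. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 2

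Call round $t$ *active* if $\xi_t\ne0$. Let $X_t=W_t+\xi_t$, and let $\mathcal F_t$ be the history just before $Z_t$ is drawn. Then $X_{t+1}=X_t+Z_t+\xi_{t+1}$.

Let $S_{yy'}$ be the $k$-dimensional subspace on which $v_y=-v_{y'}$ and all other coordinates vanish. Thus $|\Pi_{S_{yy'}}\theta|=|v_y-v_{y'}|/\sqrt2$. Put $D=\min_{y\ne y'}D_{S_{yy'}}$. This function involves only the readout coordinates, so none of the constants below depends on $d$.

**Lemma 5.** *There is $C_1\ge1$ such that, given $\mathcal F_t$, some round in $(t,t+j]$ is active with probability at most $C_1\sqrt j/D(X_t)$.*

*Proof.* Given the parameter $\theta$, a round is active with probability at most
$$\sum_{x\text{ in its batch}}\ \sum_{y\ne y'}e^{-|f_\theta(x,y)-f_\theta(x,y')|}.$$
If no round strictly between $t$ and $t+i$ is active, then $W_{t+i}=X_t+Z_t+\dots+Z_{t+i-1}$. Hence the probability that $t+i$ is the first active round is at most the expectation of this sum at $\theta=\eta\sigma(X_t+\sqrt iZ)$.

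Fix one term and condition on all coordinates outside $b$. Select a coordinate where $v_y-v_{y'}$ is largest in absolute value, and condition on the other coordinates of $b$. The logit difference is monotone in the remaining bias coordinate, with slope at least $\kappa_0|v_y-v_{y'}|/\sqrt k$ in absolute value. That coordinate has density at most $C/\sqrt i$. The expectation of the term is therefore at most
$$\frac C{\sqrt i}\,\mathbb E\big|\Pi_{S_{yy'}}(X_t+\sqrt iZ)\big|^{-1}\le\frac C{\sqrt i\,D(X_t)}.$$
The last step uses $\mathbb E|a+\sqrt iZ|^{-1}\le\min(|a|^{-1},C)$ in $\mathbb R^k$, which holds because $|a|^{-1}$ is superharmonic and locally integrable. Sum over the terms and over $i\le j$. ∎

The lemma also holds at finite stopping times, by conditioning on their values.

**Lemma 6.** *For $n,R\ge1$, $\ \mathbb P(\inf_{t\ge n}D(X_t)\le R)\le C(R/\sqrt n)^{5/2}$. In particular, $\mathbb E[1/D(X_n)]\le C/\sqrt n$.*

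*Proof.* We verify Lemma 1 with $\alpha=5/2<k-2$ and $V=\sum_{\{y,y'\}}V_{S_{yy'}}$. Condition on $\mathcal F_t$, and now write $R=D(X_t)$. Decompose $X_{t+\ell}=X_t+\Sigma+\Xi$, where $\Sigma$ sums the noises and $\Xi$ sums the updates. By (1),
$$\mathbb EV(X_t+\Sigma)\le V(X_t)-c\ell R^{-9/2}+O_\ell(R^{-11/2}).$$

Let $\mathcal A$ be the event that the readout part of each of these $\ell$ noises has norm at most $\sqrt R$. Its complement has probability at most $C\ell e^{-cR}$. Suppose $R$ is large enough that $\ell(\sqrt R+M)\le R/2$. On $\mathcal A$ we then have $D\ge R/2$ throughout the block, and on the segment from $X_t+\Sigma$ to $X_{t+\ell}$.

By Lemma 5, the block contains an active round with probability at most $C_1\sqrt\ell/R$. Applying it again at the first active round, the probability of $\mathcal A$ together with two active rounds is at most $2C_1^2\ell/R^2$. Thus
$$\mathbb E[\,|\Xi|\mathbf 1_{\mathcal A}]\le MC_1\sqrt\ell/R+O_\ell(R^{-2}).$$
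Since $V$ is bounded and $|\nabla V|\le CR^{-7/2}$ on that segment,
$$\mathbb EV(X_{t+\ell})\le V(X_t)-(c\ell-C\sqrt\ell)R^{-9/2}+O_\ell(R^{-11/2}),$$
where $c,C$ do not depend on $\ell$. Choose $\ell$ large and then $R_0$ large, and apply Lemma 1. Integrating the resulting tail bound gives the bound on $\mathbb E[1/D(X_n)]$. ∎

**Lemma 7.** *For $1\le j\le n$, the number $A$ of active rounds in $(n,n+j]$ satisfies $\mathbb EA\le C\sqrt{j/n}$.*

*Proof.* Put $R_*=2C_1\sqrt j$. For $R\in\{1,2,4,\dots\}$ with $R\le R_*$, let $A_R$ count the active rounds in the window with $D(X_t)\in[R,2R)$.

By Lemma 5, each such round is followed by $j_R=\lfloor(R/2C_1)^2\rfloor$ inactive rounds with conditional probability at least $1/2$. The window holds at most $1+j/(j_R+1)\le Cj/R^2$ counted rounds that are followed by such a gap. It holds none unless $\inf_{t\ge n}D(X_t)\le2R$. Lemma 6 gives
$$\mathbb EA_R\le C\frac j{R^2}\Big(\frac R{\sqrt n}\Big)^{5/2},\qquad\text{so}\qquad\sum_{R\le R_*}\mathbb EA_R\le C(j/n)^{5/4}.$$

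Every active round in the window, except the first, is the next active round after another one in the window. An active round with $D(X_t)\ge R_*$ has such a successor with conditional probability at most $1/2$. Therefore
$$\mathbb EA\le\mathbb P(A\ge1)+\tfrac12\mathbb EA+C(j/n)^{5/4}.$$
Lemmas 5 and 6 give $\mathbb P(A\ge1)\le C\sqrt{j/n}$. Since $A\le j$, we may rearrange. ∎

*Proof of Theorem 2.* Summing Lemma 7 over the windows $(2^i,2^{i+1}]$ proves the first claim.

For the second, interpolate through the laws of $W_t+\sqrt{T-t}\,Z$, for $t=0,\dots,T$. The endpoints are $\mathcal N(W_0,TI)$ and the law of $W_T$. The law with index $t+1$ is that of $W_t+\xi_t+\sqrt{T-t}\,Z$. The total variation bound for a shifted Gaussian then gives
$$\mathrm{TV}\big(W_T,\mathcal N(W_0,TI)\big)\le M\sum_{t<T}\frac{\mathbb P(\xi_t\ne0)}{\sqrt{T-t}}.$$
Rounds $t\le3T/4$ contribute at most $C\log T/\sqrt T$, by the first claim. Group the others according to $T-t\in[j,2j)$, where $j\le T/4$ is a power of two. By Lemma 7 with $n=T-2j$, each group contributes at most $C/\sqrt T$. There are $O(\log T)$ groups. ∎

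### D.2 Proof of Corollary 4

Condition on the contexts and apply Theorem 2. Centering the Gaussian at zero costs at most $|\theta_0|/(\eta\sigma\sqrt T)$ in total variation. Under the centered Gaussian, the pairs $(v_y,c_y)$ are exchangeable and independent of the hidden layer. Hence $\mathbb E\pi_\theta(y|x)=1/K$ for all $x,y$. ∎

## Appendix E. Limitations

Both theorems concern fixed hyperparameters without weight decay. They do not conflict with the horizon-tuned bounds of [1], and Theorem 2 does not exclude a long initial period of good performance.

Theorem 1 is not an efficient learning guarantee: its exponent is exponentially small in $\beta$, and we have not tracked its constant. Assumption 2 excludes finite context distributions, which Corollary 3 covers only after normalization. Assumption 3 allows plain ReLU units inside the backbone, but not as the last hidden activation, so it does not cover the exact network used in the experiments of [1].
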